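# TURNPIKE THEOREMS FOR VELOCITIES IN CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the undiscounted integral of a concave utility of the state along a differential inclusion with compact convex graph. The velocity does not enter the functional, and we ask whether it nevertheless has the turnpike property. We assume a Slater condition, an initial state from which the loss can be kept bounded, and an optimal stationary point $x^*$ that is interior to the state space and can be approached from all nearby states. Then the answer is positive for all strictly concave utilities and all such initial states if and only if zero is an interior point or an extreme point of the velocity set at $x^*$. In the interior case optimal trajectories reach $x^*$ in bounded time. For arbitrary velocity sets, concavity of order two gives an $L^2$ bound on the velocity that is independent of the horizon. No order greater than two suffices.

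## 1. Introduction

We study the problem

$$\dot x\in a(x),\qquad x(t)\in\Omega,\qquad x(0)=x^0, \tag{1}$$

$$\text{Maximize: } J_T(x(\cdot))=\int_0^T u(x(t))\,dt. \tag{2}$$

The set $\Omega\subset R^n$ is compact and convex, and $u:\Omega\to R$ is continuous and concave. The mapping $a$ is Hausdorff continuous on $\Omega$, with nonempty compact images and convex graph $G$.

Mammadov [9] proved that optimal trajectories stay near the optimal stationary point $x^*$ for all but a bounded amount of time. His strictness assumption may be shared between $u$ and $a$, and it concerns only segments in the state space. In particular, the images $a(x)$ may have flat faces [9, Remark 2.4]. Thus nothing visibly prevents an optimal trajectory from oscillating near $x^*$, with vanishing amplitude and undiminished speed. We ask whether this can happen: *does an optimal trajectory come to rest on the turnpike?*

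Turnpike theorems for controls usually rest on a nondegeneracy condition in the control variable [14], on strict dissipativity in both state and control [5], or on linear-quadratic structure [6]. See [15] for a survey. These hypotheses are unavailable here. For example, let $a\equiv[-1,1]$, $u=-x^2$ and $x^0=0$. A fine zigzag has speed one and arbitrarily small loss, so no argument that covers all nearly optimal trajectories can bound the velocity. Arrival in finite time is known for most rapid approach paths [13], for certain singular problems [4], and for suitably weighted nonsmooth tracking terms [7].

We show that, under the assumptions of Section 2, the answer depends on the position of zero in $a(x^*)$. Interior points and extreme points force the velocity to vanish. At every other position some strictly concave utility produces persistent oscillation (Theorem 3.1). In the interior case, the arrival time from nearby states has a bound independent of the utility (Theorem 3.2). Finally, a quadratic form of the assumption in [9] excludes oscillation at every position (Theorem 3.3), and the exponent two is sharp (Example 3.4).

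Several ideas come from earlier work. Lemma 4.1 uses the classical value loss method [1]. The extreme point case is a standard weak-to-strong convergence argument, as in Visintin [16]. Theorem 3.3 combines Rockafellar's monotonicity of Hamiltonian trajectories [11] with difference quotients, as in regularity by duality [12]. Lemma 4.3 is an oblique version of the length bound of Manselli and Pucci [10]; see also [3, 8]. It serves only as a tool, and we prove the version we need without claiming priority for it.

## 2. Definitions and Main Assumptions

Let $B$ be the closed unit ball and $R=\max\{\|v\|:(x,v)\in G\}$. Trajectories are absolutely continuous solutions of (1). Unlike [9], we allow them to touch $\partial\Omega$. The set $X_T$ of trajectories on $[0,T]$ is convex and compact in the uniform norm.

Put $M=\{x\in\Omega:0\in a(x)\}$ and $u^*=\max_M u$. A point $x^*\in M$ with $u(x^*)=u^*$ is an *optimal stationary point*. The first four assumptions are those of [9].

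**Assumption A1.** For some $b$ and all $T$, we have $\sup_{X_T}J_T\ge u^*T-b$.

**Assumption A2.** If $x_1\ne x_2$, $0<\alpha<1$ and $x_\alpha=\alpha x_1+(1-\alpha)x_2$, then
$$u(x_\alpha)>\alpha u(x_1)+(1-\alpha)u(x_2)\quad\text{or}\quad \operatorname{int}a(x_\alpha)\supset\alpha a(x_1)+(1-\alpha)a(x_2).$$

**Assumption A3.** $\max_\Omega u>u^*$.

**Assumption A4.** $0\in\operatorname{int}a(\tilde x)$ for some $\tilde x\in\Omega$.

We add a local stabilizability condition, which does not involve $u$.

**Assumption A5.** $x^*\in\operatorname{int}\Omega$, and every point near $x^*$ is the initial point of a trajectory converging to $x^*$.

We call the problem *strict* if $u$ is strictly concave, or if A2 and A3 hold. These are the settings of Theorems 3.3 and 3.1 of [9], respectively.

**Definition 2.1.** The problem has the *velocity turnpike property* if for every $\varepsilon>0$ there is $\tau$ such that
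$$\int_t^{t+1}\|\dot x\|\le\varepsilon$$
for all $T$, all optimal $x(\cdot)\in X_T$ and all $[t,t+1]\subset[\tau,T-\tau]$.

## 3. Main results

**Theorem 3.1.** *Let $x^*\in M$, and assume A4 and A5.*

*1) If $0$ is an interior point or an extreme point of $a(x^*)$, then every strict problem satisfying A1, with optimal stationary point $x^*$, has the velocity turnpike property. In the interior case there is $\tau$, independent of $T$, such that all optimal trajectories equal $x^*$ on $[\tau,T]$.*

*2) Otherwise there are a continuous strictly concave $u$, maximal at $x^*$, and an initial point satisfying A1, for which the velocity turnpike property fails.*

For instance, if $a(x^*)$ is a square, failure is possible exactly when zero lies inside an edge.

### 3.1. Zero is an interior point of the image

The next theorem requires none of A1–A5 as an additional hypothesis. It is used in both parts of Theorem 3.1.

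**Theorem 3.2.** *Let $z\in\Omega$ and $0\in\operatorname{int}a(z)$. There are $\delta_z,C_z>0$, depending only on $\Omega$, $a$ and $z$, with the following property. If $u$ is any continuous concave function maximal at $z$, and $\|x^0-z\|<\delta_z$, then for every $T$ every optimal trajectory satisfies*
$$u(x(t))=u(z)\qquad\text{for } C_z\|x^0-z\|<t\le T.$$

### 3.2. Concavity of order two

For $m>0$ and $\bar x=(x_1+x_2)/2$, consider the conditions

$$u(\bar x)\ge\tfrac12u(x_1)+\tfrac12u(x_2)+m\|x_1-x_2\|^2, \tag{3}$$

$$a(\bar x)\supset\tfrac12a(x_1)+\tfrac12a(x_2)+m\|x_1-x_2\|^2B. \tag{4}$$

**Theorem 3.3.** *Consider a strict problem satisfying A1, A4 and A5. Suppose that, for some $m>0$, one of the following holds:*

*(i) every pair $x_1,x_2$ near $x^*$ satisfies (3);*

*(ii) every pair near $x^*$ satisfies (3) or (4), A3 holds, and $u$ is differentiable at $x^*$.*

*Then there is $C$ such that, for all $T$ and all optimal trajectories,*
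$$\int_S^{T-S}\|\dot x\|^2\,dt\le\frac{C}{1+S},\qquad 0\le S\le T/2.$$
*In particular, the velocity turnpike property holds, and $\operatorname{meas}\{t:\|\dot x(t)\|\ge\varepsilon\}\le C/\varepsilon^2$.*

**Example 3.4.** The exponent in (3) cannot be replaced by any $\gamma>2$, even for $u\in C^2$ under A1–A5.

Take a smooth even function $\Psi_0$ with $\Psi_0''>0$ and $\Psi_0(y)=|y|^\gamma$ for $|y|\ge1$. Take $\chi\in C_c^\infty(-1,1)$ with $\chi'(0)\ne0$ and $|\chi''|\le\Psi_0''/2$. The function $\Psi(\theta,y)=\Psi_0(y)+\chi(y)\sin\theta$ has a unique minimizer $y=Y(\theta)\in(-1,1)$, which is smooth, periodic and nonconstant.

Fix an integer $k>2/(\gamma-2)$. Write $x=(s,\zeta)$ and $\epsilon=s^k$, and put
$$F(s,\zeta)=\epsilon^\gamma\Psi(1/\epsilon,\zeta/\epsilon)\quad(s>0),\qquad F(s,\zeta)=|\zeta|^\gamma\quad(s\le0).$$
Outside the cusp $\{s>0,\ |\zeta|\le\epsilon\}$ we have $F=|\zeta|^\gamma$. Inside it,
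$$F_s=O(\epsilon^{\gamma-1}/s),\quad F_{ss}=O(\epsilon^{\gamma-2}/s^2),\quad F_{s\zeta}=O(\epsilon^{\gamma-2}/s),\quad F_{\zeta\zeta}\asymp\epsilon^{\gamma-2}.$$
Thus $F\in C^2$, and in the cusp $F_s$, $F_{ss}$ and $F_{s\zeta}^2/F_{\zeta\zeta}$ tend to zero with $s$.

On a small square $\Omega=[-\delta,\delta]^2$, the function $u=s-s^2-F$ therefore increases in $s$ and satisfies $-\nabla^2u\ge\operatorname{diag}(1,c|\zeta|^{\gamma-2})$ for some $c>0$. This gives (3) with exponent $\gamma$.

Let $a(x)=[-1,-s]\times[-R_0,R_0]$ with $R_0$ large. Then $x^*=0$ and A2–A4 hold. Solutions of $\dot x=-x$ give A1 and A5. Consider the trajectory
$$s(t)=\delta e^{-t},\qquad \zeta(t)=\epsilon Y(1/\epsilon).$$
At each time it has the largest attainable $s$ and the best $\zeta$ for that $s$, so it is optimal for every $T$. But $\dot\zeta=kY'(1/\epsilon)+O(\epsilon)$. Hence $\int_t^{t+1}|\dot\zeta|$ tends to $k$ times the mean of $|Y'|$, which is positive.

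## 4. Preliminary results

From now on $x^*=0$ and $u^*=0$. Let $V_\tau(x)$ be the optimal value with initial point $x$ and horizon $\tau$. It is concave in $x$.

Under A4, the concave function $v\mapsto\max\{u(x):v\in a(x)\}$ is finite near $0$. Its superdifferential at $0$ supplies $p^*$ such that

$$\ell(x,v):=-u(x)-p^*\cdot v\ge0\quad\text{on }G. \tag{5}$$

Under A4 and A5, the set $a(0)$ has nonempty interior, because $0$ is a convex combination of points of $\Omega$ in which $\tilde x$ has positive weight.

**Lemma 4.1.** *In a strict problem satisfying A1, A4 and A5:*

*(a) $\ell(x,v)>0$ for $(x,v)\in G$ with $x\ne0$;*

*(b) the functions $V_\tau$ have a common Lipschitz constant $\Lambda_0$ on a fixed ball about $0$;*

*(c) for each $\delta>0$ there is $\tau$ such that all optimal trajectories satisfy $\|x(t)\|\le\delta$ on $[\tau,T-\tau]$.*

**Proof.** (a) Suppose $\ell(x,v)=0$ with $x\neq0$. By convexity $\ell(x/2,v/2)=0$, so $u(x/2)=u(x)/2$. Hence $u$ is not strictly concave, and A2 and A3 hold. By A2, $v/2\in\operatorname{int}a(x/2)$. This forces $p^*=0$, and then (5) contradicts A3.

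(b) Along every trajectory,

$$\int_{t_1}^{t_2}\ell(x,\dot x)=-\int_{t_1}^{t_2}u(x)-p^*\cdot(x(t_2)-x(t_1)). \tag{6}$$

So the $V_\tau$ are uniformly bounded above. Take a small simplex $\Sigma$ with $0\in\operatorname{int}\Sigma$. By A5, its vertices can be steered into $\Sigma/2$ at a common time $T_0$. By convexity, each point of $2^{-j}\Sigma$ can be steered into $2^{-j-1}\Sigma$ in time $T_0$ while staying in $2^{-j}\Omega$, where $u\ge2^{-j}\min u$. Thus $V_\tau\ge2T_0\min u$ on $\Sigma$. Uniformly bounded concave functions are uniformly Lipschitz on a smaller ball.

(c) By (a) and compactness, $\ell\ge\omega(\eta)>0$ when $\|x\|\ge\eta$. By A1 and (6), an optimal trajectory spends time at most some $K_\eta$ in this region. For large $T$, choose $t_1\le K_\eta+1$ and $t_2\ge T-K_\eta-1$ with $\|x(t_i)\|<\eta$.

Waiting at $0$ shows that $V_\tau(0)$ is nondecreasing in $\tau$. For small $\eta$ it follows that
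$$\int_{t_1}^{t_2}u(x)=V_{T-t_1}(x(t_1))-V_{T-t_2}(x(t_2))\ge-2\Lambda_0\eta.$$
So (6) is at most $2(\Lambda_0+\|p^*\|)\eta$. If $\eta<\delta/2$, a visit to $\{\|x\|>\delta\}$ would contribute at least $\omega(\delta/2)\delta/(2R)$ to it. Taking $\eta$ small excludes such visits. ∎

The next two lemmas prepare the proof of Theorem 3.2.

**Lemma 4.2.** *For $k\ge0$ and $0<c\le1$ there is $\sigma=\sigma_k(c)\in(0,c]$ with the following property. Let $g$ be a real convex function on a convex set $D\subset B\subset R^k$. Let $L>0$, and let $A_t$, $0\le t\le L$, be affine functions with $|A_t-A_s|\le|t-s|$ on $B$. Suppose that for almost every $t$ there is $\nu_t\in D$ with*
$$A_t(\nu_t)\ge g(\nu_t),\qquad A_t(\nu_t)\ge A_s(\nu_t)\ \ (s\le t),\qquad \dot A_t(\nu_t)\ge c.$$
*Then $\sup\{A_t(\nu)-g(\nu):0\le t\le L,\ \nu\in D\}\ge\sigma L$.*

**Proof.** For $k=0$ take $\sigma=c$. Let $k\ge1$, and let $\mu$ be Lebesgue measure normalized by $\mu(B)=1$. Put
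$$\eta=\tfrac12\sigma_{k-1}(c/2),\qquad \mu_0=(\eta/k)^k,\qquad \theta=(\eta/6)^{k+1}\mu_0,\qquad \sigma=\theta/4.$$
Suppose $\varphi\ge-2$ is concave on a convex set $S$ with $\mu(S)\ge\mu_0$, and $\varphi\ge\eta$ at some point. Then $\varphi\ge\eta/2$ on the copy of $S$ contracted towards that point with ratio $\eta/6$. Hence

$$\int_S\varphi_+\,d\mu\ge3\theta. \tag{7}$$

Assume that the conclusion fails, and define
$$g_t=\max\{g,\max_{s\le t}A_s\},\qquad \Phi(t)=\int_D(g_t-g)\,d\mu-\theta t.$$
The function $\Phi$ is Lipschitz, $\Phi(0)\ge0$, and $\Phi\le-\theta L/4$ on $[L/2,L]$. Consider the last times at which it takes the values in $(-\theta L/4,0)$. They do not form a null set, since Lipschitz functions preserve null sets. We can thus choose $t_0<L/2$ at which $\dot A_{t_0}$ and $\nu_{t_0}$ exist and

$$\int_D(g_t-g_{t_0})\,d\mu\le\theta(t-t_0),\qquad t_0\le t\le L. \tag{8}$$

Put $\psi=g_{t_0}-A_{t_0}\ge0$ and $S_r=\{\nu\in D:\psi(\nu)\le r\}$ for $0\le r\le L/2$. Then $\nu_{t_0}\in S_0$, and $\nu_t\in S_r$ for almost all $t\in[t_0,t_0+r]$. The function $r\mapsto\mu(S_r)$ is right continuous. Contraction towards $\nu_{t_0}$ shows that it is also left continuous.

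We claim that, for $r>0$,

$$\mu(S_r)\le\mu_0\quad\Longrightarrow\quad\sup_{t_0\le t\le t_0+r}\ \sup_{S_r}(A_t-g_{t_0})\ge2\eta r. \tag{9}$$

By John's ellipsoid theorem, $S_r$ lies in a slab $|z-b|\le\eta$ with $|b|\le1$, in suitable orthonormal coordinates $\nu=(\nu',z)$. On the projection of $S_r$ define
$$\tilde g(\nu')=\tfrac12\inf\{\psi(\nu',z):(\nu',z)\in S_r\},\qquad \tilde A_t(\nu')=\tfrac12\big[(A_t-A_{t_0})(\nu',b)+\eta(t-t_0)\big].$$
The function $\tilde g$ is convex. On the unit ball, $\tilde A_t$ is Lipschitz in $t$ with constant $(\sqrt2+\eta)/2<1$. For $s\le t$ and $\nu\in S_r$,
$$0\le2(\tilde A_t-\tilde A_s)(\nu')-(A_t-A_s)(\nu)\le2\eta(t-s).$$
The left inequality gives the hypotheses in dimension $k-1$ on $[t_0,t_0+r]$, with points $\nu_t'$ and constant $c/2$. By induction, $\sup(\tilde A_t-\tilde g)\ge2\eta r$. The right inequality, with $s=t_0$, now gives (9).

There are three cases.

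- If $\mu(S_{L/2})\le\mu_0$, then (9) gives $\sup(A_t-g)\ge\eta L>\sigma L$, contrary to our assumption.
- If $\mu(S_0)\ge\mu_0$, use $g_t-g_{t_0}\ge(A_t-A_{t_0})_+$ on $S_0$. Letting $t\downarrow t_0$ in (8) gives $\int_{S_0}(\dot A_{t_0})_+\,d\mu\le\theta$, contrary to (7).
- Otherwise $\mu(S_r)=\mu_0$ for some $r>0$. By (9), estimate (7) applies on $S_r$ to $\varphi=(A_t-g_{t_0})/r$ for some $t\in[t_0,t_0+r]$. This contradicts (8). ∎

**Lemma 4.3.** *Let $0<c\le1$ and let $x:[0,L]\to R^n$ be 1-Lipschitz. Suppose that for almost every $t$ there is $\nu_t\in B$ such that*
$$\nu_t\cdot\dot x(t)\ge c,\qquad \nu_t\cdot(y-x(t))\ge0\quad\text{for all }y\in\{0\}\cup x([t,L]).$$
*Then $L\le C(n,c)\|x(0)\|$.*

**Proof.** Put $Z_t=\operatorname{conv}(\{0\}\cup x([t,L]))$ and $\sigma=\sigma_n(c)$. For $t'<t''$, apply Lemma 4.2 to the support function of $Z_{t''}$ on $B$, with $A_t(\nu)=\nu\cdot x(t''-t)$ and points $-\nu_{t''-t}$. This gives

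$$\max_{t'\le t\le t''}\operatorname{dist}(x(t),Z_{t''})\ge\sigma(t''-t'). \tag{10}$$

In particular $\sigma L\le\max\|x(t)\|$, so it remains to bound this maximum.

Let $d>\|x(0)\|$, $Q=4/\sigma$ and $t_0=0$. For $j\geq1$, let $t_j$ be the first time at which $\|x\|=Q^jd$, as long as such a time exists. Then $t_j-t_{j-1}\ge Q^jd/2$. By (10), there is $y_j\in x([t_{j-1},t_j])$ with
$$Q^jd\ge\|y_j\|\ge\operatorname{dist}(y_j,Z_{t_j})\ge\sigma Q^jd/2.$$
For $i>j$ we have $y_i\in Z_{t_j}$ and $\|y_i\|\ge\|y_j\|$, so $\|y_j\|y_i/\|y_i\|\in Z_{t_j}$. Thus the unit vectors $y_j/\|y_j\|$ are at mutual distance at least $\sigma/2$. There are at most $(1+4/\sigma)^n$ of them, which bounds $\max\|x(t)\|/d$ in terms of $n$ and $c$. Let $d\downarrow\|x(0)\|$. ∎

The last two lemmas prepare the construction of oscillating solutions.

**Lemma 4.4.** *Assume A4, A5 and $0\in\partial a(0)$. Then there are $q\in R^n$ and $y\in M$ such that $q\cdot v\le0$ on $a(0)$ and $q\cdot y<0$.*

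**Proof.** The normal cone $\mathcal N$ of $a(0)$ at $0$ is nonzero and pointed, so it has a compact convex base $\mathcal N_1$. Suppose that $q\cdot y\ge0$ for all $q\in\mathcal N_1$ and $y\in M$. Applying (5) to the utility $-q\cdot x$ shows that
$$P(q)=\{p:\ p\cdot v\le q\cdot x\text{ for all }(x,v)\in G\}$$
is nonempty. These sets are convex and lie in $\mathcal N$. They exclude $0$ because $0\in\operatorname{int}\Omega$. The graph of $P$ is closed, and it is bounded by A4.

Project $P(q)$ along rays onto $\mathcal N_1$ and apply Kakutani's theorem. We obtain $q\in\mathcal N_1$ and $\alpha>0$ with $\alpha q\in P(q)$. Every trajectory then satisfies $q\cdot x(t)\le e^{t/\alpha}q\cdot x(0)$. No trajectory with $q\cdot x(0)<0$ can converge to $0$, which contradicts A5. ∎

A *lexicographic minimizer* of $F_1,\dots,F_N$ minimizes $F_1$, then $F_2$ among the minimizers of $F_1$, and so on.

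**Lemma 4.5.** *Let $F_1,\dots,F_N$ be continuous on a compact metric space, and let an open set $U$ contain all their lexicographic minimizers. There are arbitrarily small $\epsilon_2,\dots,\epsilon_N>0$ such that all minimizers of $F_1+\sum_{j\ge2}\epsilon_jF_j$ lie in $U$.*

**Proof.** By induction, some positive combination $F$ of $F_2,\dots,F_N$ has all its minimizers over $\operatorname{argmin}F_1$ in $U$. As $\epsilon\downarrow0$, every cluster point of minimizers of $F_1+\epsilon F$ is one of these. ∎

## 5. Proof of Theorems

### 5.1. Proof of Theorem 3.1

We use Theorem 3.2, which is proved independently in Section 5.2.

**Assertion 1.** If $0\in\operatorname{int}a(0)$, then (5) forces $p^*=0$. By Lemma 4.1(a), $0$ is the only maximizer of $u$. By Lemma 4.1(c), for large $T$ optimal trajectories enter the neighborhood given by Theorem 3.2 in bounded time. That theorem applies to their remaining parts and proves the assertion.

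Let $0$ be an extreme point of $a(0)$, and suppose the property fails. Lemma 4.1(c) gives pieces of trajectories $x_j:[0,1]\to\Omega$ with $x_j\to0$ uniformly and $\int_0^1\|\dot x_j\|\ge\varepsilon$. A subsequence of the distributions of $\dot x_j$ converges weakly to a probability measure on $a(0)$. This measure has barycenter $0$ and is not concentrated at $0$, which contradicts extremality.

**Assertion 2.** We construct $f=-u$ as a sum of penalties. One coordinate can decrease only slowly, and while it does so the penalties drive another coordinate back and forth.

*Step 1: coordinates.* Take $q,y$ from Lemma 4.4. Replace $y$ by a nearby convex combination of $y$, $\tilde x$ and $0$ with positive weights, and rescale $q$. We may then assume
$$y\in\operatorname{int}\Omega,\qquad 0\in\operatorname{int}a(y),\qquad q\cdot y=-1.$$
Since $0$ is not extreme, $\pm2w\in a(0)$ for some $w\ne0$, and necessarily $q\cdot w=0$. Put $s(x)=-q\cdot x$, and choose a linear function $\zeta$ with $\zeta(y)=0$ and $\zeta(w)=1$. For small $\beta>0$ consider the triangle
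$$W=\{sy+\zeta w:\ 0\le s\le1/2,\ |\zeta|\le\beta s\}.$$
Continuity of $a$ and convexity of $G$ give $a(x)\supset s(x)rB+[-w,w]$ on $W$, for some $r>0$. Therefore, for some $\lambda>0$,

$$0,\ \pm w,\ -\lambda x\in a(x)\ \text{ on }W,\qquad 0\in\operatorname{int}a(x)\ \text{ on }W\setminus\{0\}. \tag{11}$$

The concave function $x\mapsto\max_{v\in a(x)}q\cdot v$ vanishes at the interior point $0$, so it has a linear majorant. Hence there is $\Lambda>0$ such that

$$\dot s\ge-\Lambda s\quad\text{along trajectories in }W. \tag{12}$$

Fix $x^0=y/2$. For a continuous convex $f\ge0$, write $Z(f)=\{f=0\}$. Call $(f,T)$ *admissible* if

- $W\cap\{s\le\delta\}\subset Z(f)\subset W$ for some $\delta>0$;
- every minimizer of $\int_0^Tf$ over $X_T$ ends in $Z(f)\setminus\{0\}$.

By (11) and (12), $(\operatorname{dist}(\cdot,W),1)$ is admissible. For an admissible pair, the minimizers on a longer horizon are exactly the minimizers on $[0,T]$ continued inside $Z(f)$. Thus admissibility persists when $T$ is increased.

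*Step 2: new penalties.* Let $(f,T)$ be admissible and let $k\ge1$ be an integer. We may assume $T\ge k$. By compactness we can choose $\delta>0$ so small that $s(x(T))>\delta$ for all minimizers, and
$$W\cap\{s\le\delta\}\subset Z(f)\cap k^{-1}B,\qquad \kappa:=4\Lambda\delta\le1/\beta.$$
Choose an even integer $N$ so large that $h:=1/(24\Lambda N)\le\beta\delta/8$. Define
$$\phi_{-1}=\delta k^2\|x\|^2,\qquad b_{-1}=\delta,$$
$$\phi_j=s+\kappa|\zeta-(-1)^jh|,\qquad b_j=\delta-3j\kappa h\qquad(0\le j\le N).$$
Put $g_j=(\phi_j-b_j)_+$, $Z_{-2}=Z(f)$ and $Z_j=Z_{j-1}\cap\{g_j=0\}$.

For $j\ge0$ we have $b_j\ge\delta/2$, and $\phi_j\le2s+\delta/4$ on $W$. For $j\ge1$ we have $|\phi_j-\phi_{j-1}|\le2\kappa h$. Consequently

$$Z_j=W\cap\{\phi_j\le b_j\}\supset W\cap\{s\le\delta/8\},\qquad 0\le j\le N. \tag{13}$$

Set
$$\lambda'=\lambda\delta/4,\qquad T_1=T+\sum_j\max_\Omega g_j/\lambda',\qquad T'=T_1+k+4/\lambda.$$
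Let $x(\cdot)$ be a lexicographic minimizer on $X_{T'}$ of the integrals of $f,g_{-1},\dots,g_N$. It lies in $Z_{-2}$ on $[T,T']$. By (11) it can be stopped at any time $t\ge T$. So once it is in $Z_{j-1}$ at such a time, it stays there, and its remainder minimizes $\int g_j$ among continuations in $Z_{j-1}$.

*Step 3: duration of the stages.* Let $\tau_j$ be the first time $t\ge T$ with $x(t)\in Z_j$. Motion with velocity $-\lambda x$ preserves $Z_{j-1}$. Since $\phi_j$ is convex and $\phi_j(0)\le b_j-\delta/4$, this motion decreases $g_j$ at rate at least $\lambda'$ until it vanishes. Thus, for $t\ge\tau_{j-1}$,
$$E(t):=\int_t^{T'}g_j(x)\le\frac{g_j(x(t))^2}{2\lambda'},\qquad\text{so}\qquad \dot E\le-\sqrt{2\lambda'E}.$$
Integrating, we find successively that all $\tau_j$ exist and
$$\tau_j-\tau_{j-1}\le g_j(x(\tau_{j-1}))/\lambda'.$$
In particular $\tau_N\le T_1$.

For $j\ge1$ we have $\phi_{j-1}(x(\tau_{j-1}))=b_{j-1}$, because $x(T)\notin Z_0$. Hence

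$$\kappa h\le g_j(x(\tau_{j-1}))\le5\kappa h, \tag{14}$$

and $\tau_N-\tau_0\le5N\kappa h/\lambda'<4/\lambda$.

*Step 4: oscillation.* For $j\ge1$, use (14) to choose $t_j\in(\tau_{j-1},\tau_j)$ with $g_j(x(t_j))=\kappa h/2$. Suppose that

$$|\zeta(x(t_j))-(-1)^jh|\ge h/2. \tag{15}$$

Consider the continuation that moves $\zeta$ towards $(-1)^jh$ with velocity $\pm w$ for time $h/2$ and then stops. It remains in $W$, because $s\ge\delta/8$ by (13), so that $h\le\beta s$. It remains in $Z_{j-1}$, because $\phi_{j-1}\le b_j+\frac52\kappa h<b_{j-1}$ along it. Its integral of $g_j$ is at most $\kappa h^2/8$.

It follows that $g_j(x(t))$ falls to $\kappa h/4$ within time $h/2$ after $t_j$. By (12), the decrease of $s$ accounts for at most $\Lambda\delta h/2=\kappa h/8$ of this fall. Therefore $\zeta$ changes by at least $h/8$ during $[\tau_{j-1},\tau_j]$.

If (15) fails for both $j$ and $j+1$, then $\zeta$ changes by at least $h$ between $t_j$ and $t_{j+1}$. So each pair of consecutive stages contributes at least $h/8$ to the variation of $\zeta$. The total is at least $Nh/16=1/(384\Lambda)$, and we obtain

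$$\int_I|\dot\zeta|>\frac1{400\Lambda}\quad\text{for some interval }I\subset[k,T'-k]\text{ of length }4/\lambda. \tag{16}$$

*Step 5: passage to one utility.* Let $U\subset X_{T'}$ consist of the trajectories that satisfy (16), have $x(T')\ne0$, and satisfy
$$\|x(T'-1)-z\|<\min\{\delta_z,1/C_z\}\quad\text{for some }z\in Z_N\setminus\{0\}.$$
Here $\delta_z$ and $C_z$ come from Theorem 3.2, which applies by (11). The set $U$ is open, since variation is lower semicontinuous. It contains all lexicographic minimizers, by (12) and Steps 3 and 4.

Lemma 4.5 gives $f'=f+\sum\epsilon_jg_j$, with arbitrarily small positive weights, whose minimizing trajectories all lie in $U$. We have $Z(f')=Z_N$. The constants in Theorem 3.2 do not depend on the utility, so these trajectories end in $Z_N\setminus\{0\}$. Thus $(f',T')$ is admissible.

Repeat the construction for $k=1,2,\dots$, obtaining $(f_k,T_k)$ and $U_k$. On the compact set $X_{T_k}\setminus U_k$, the integral of $f_k$ exceeds its minimum over $X_{T_k}$ by a positive amount. Choose later weights so small that $f_k$ converges uniformly to a function $f_\infty$ whose minimizing trajectories on $[0,T_k]$ lie in $U_k$ for every $k$.

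For every $k$, the function $f_\infty$ is a convex function plus a positive multiple of $(\|x\|^2-k^{-2})_+$. It is therefore affine on no segment, so $u=-f_\infty$ is strictly concave. Its maximum is at $0$. The trajectory $e^{-\lambda t}x^0$ gives A1 with $b=f_\infty(x^0)/\lambda$. Since (16) holds for every $k$, the velocity turnpike property fails. ∎

### 5.2. Proof of Theorem 3.2

Translate $z$ to $0$ and put $f=u(0)-u\ge0$. Choose $r,\rho>0$ such that $rB\subset a(x)$ on $\Omega_\rho=\Omega\cap\rho B$.

First let $x(\cdot)$ be optimal for the problem restricted to $\Omega_\rho$. Stopping is allowed everywhere, so $f(x(t))$ remains at its minimum once it has reached it. This minimum is thus $\lambda=f(x(T))$. Extend $x$ as a constant after $T$, and put
$$F(t)=\int_t^T(f(x)-\lambda).$$
This function is nonnegative, nonincreasing and continuously differentiable.

Fix $t<T$, times $s_i\in[t,T]$ and convex weights $\alpha_0,\dots,\alpha_N$. The function $y(\sigma)=\sum_{i\ge1}\alpha_ix(s_i+\sigma)$ is a trajectory in $\Omega_\rho$, with weight $\alpha_0$ on the constant trajectory $0$. By convexity,
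$$\int_0^{T-t}(f(y)-\lambda)\le\Gamma:=\sum_{i\ge1}\alpha_iF(s_i)-\alpha_0\lambda(T-t).$$

For small $\theta>0$, put $x_\theta(\sigma)=(1-\theta)x(t+\sigma)+\theta y(\sigma)$. Move straight from $x(t)$ to $x_\theta(0)$ at speed $r$, which takes time $d=\theta\|y(0)-x(t)\|/r$. Then follow $x_\theta$ for time $T-t-d$.

The straight part contributes $d|F'(t)|+o(\theta)$ to the integral of $f-\lambda$. The omitted last part of $x_\theta$ contributes $o(\theta)$, since it converges to $x(T)$. Optimality gives
$$F(t)\le d|F'(t)|+(1-\theta)F(t)+\theta\Gamma+o(\theta),$$
and hence

$$F(t)-\Gamma\le|F'(t)|\,\|y(0)-x(t)\|/r. \tag{17}$$

Let $L$ be the first zero of $f(x(\cdot))$, or $L=T$ if there is none. If $F'(t)=0$, then (17) with $\alpha_0=1$ gives $\lambda=0$, and so $f(x(t))=0$. Thus $F'<0$ on $[0,L)$.

Fix $t<L$ and consider the points
$$\big(x(s)-x(t),\,F(s)-F(t)\big)\quad(t\le s\le T),\qquad \big(-x(t),\,-\lambda(T-t)-F(t)\big).$$
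By (17), their convex hull misses the open convex cone $\{(\xi,\phi):\phi<-|F'(t)|\|\xi\|/r\}$. Separation gives $\nu_t\in B$ such that
$$\phi\ge-|F'(t)|\,\nu_t\cdot\xi/r$$
at all these points. Each has $\phi\le0$, so $\nu_t\cdot\xi\ge0$. Letting $s\downarrow t$ also gives $\nu_t\cdot\dot x(t)\ge r$ wherever $\dot x(t)$ exists.

Lemma 4.3, applied to $x(\cdot/R)$, now yields
$$L\le C_z\|x^0\|,\qquad C_z=C(n,r/R)/R.$$
This proves the theorem for the restricted problem.

Take $\delta_z=\rho/(1+RC_z)$. Let $\hat x$ be a restricted optimum stopped at its time $L$. If $\|x^0\|<\delta_z$, it stays in the interior of $\rho B$.

Let $x$ be optimal for the original problem. For small $\theta>0$, the trajectory $z_\theta=(1-\theta)\hat x+\theta x$ lies in $\Omega_\rho$. Therefore
$$\int f(\hat x)\le\int f(z_\theta)\le(1-\theta)\int f(\hat x)+\theta\int f(x)\le\int f(\hat x).$$
So $z_\theta$ is a restricted optimum, and $f(z_\theta)=(1-\theta)f(\hat x)+\theta f(x)$ at every time. The left side vanishes for $t>C_z\|x^0\|$, and hence so does $f(x(t))$. ∎

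### 5.3. Proof of Theorem 3.3

We use Clarke's necessary condition [2, Theorem 3.2.6] in the following form. Let a multifunction with nonempty compact convex values be Lipschitz near a trajectory $z$ on $[t_1,t_2]$, and let $\mathcal H(z,P)$ be its support function. Suppose that $z$ maximizes a locally Lipschitz terminal payoff $\varphi$ among nearby trajectories with the same initial point. Then there is an absolutely continuous $P$ with
$$(-\dot P,\dot z)\in\partial\mathcal H(z,P)\ \text{ a.e.},\qquad P(t_2)\in\partial\varphi(z(t_2)),$$
where $\partial$ is the generalized gradient.

*Step 1: a uniformly Lipschitz costate.* The function $u$ and the support functions $c(x,p)=\max_{v\in a(x)}p\cdot v$, $\|p\|\le1$, are concave in $x$ and uniformly bounded. So $u$ and $a$ are Lipschitz near $0$.

For small $\delta$, take $\tau$ from Lemma 4.1(c). On $[\tau,T-\tau]$, an optimal trajectory maximizes $\int u+V_\tau(x(T-\tau))$, and the state constraint is inactive. Apply the necessary condition with $\int u$ as an additional state. Its costate equals $1$.

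The Hamiltonian is concave in the state and convex in the costate. Its generalized gradient therefore lies in the product of the corresponding superdifferential and subdifferential. We obtain $p(\cdot)$ such that, almost everywhere, $p\cdot\dot x=c(x,p)$ and $-\dot p$ is a supergradient of $u+c(\cdot,p)$ at $x$. That is,

$$(x(t),\dot x(t))\ \text{ maximizes }\ \mathcal L_t(y,v)=u(y)+\dot p(t)\cdot y+p(t)\cdot v\ \text{ on }G. \tag{18}$$

Also, $p(T-\tau)$ is a supergradient of $V_\tau$ at $x(T-\tau)$. Integrating (18) along any competing trajectory on $[t,T-\tau]$ shows that $p(t)$ is a supergradient of $V_{T-t}$ at $x(t)$. By Lemma 4.1(b) and the Lipschitz bounds for $u$ and $a$,

$$\|p\|\le\Lambda_0,\qquad\|\dot p\|\le\Lambda_1. \tag{19}$$

These constants do not depend on $T$, on the trajectory, or on the small number $\delta$.

*Step 2: a lower bound in case (ii).* We claim that, for some small $\delta$, the norm $\|p\|$ is uniformly bounded away from zero on $[\tau+1,T-\tau-1]$.

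By A3, $e=\nabla u(0)\ne0$. Supergradients of $u$ at $x$ tend to $e$ as $x\to0$. Hence $\|\dot p+e\|\le\Lambda_2\|p\|+o(1)$ as $\delta\to0$, where $\Lambda_2$ is a local Lipschitz constant of $a$.

A fixed ball $v_0+r_0B$ lies in $a(x)$ for all $x$ near $0$. Thus $p\cdot v_0+r_0\|p\|\le p\cdot\dot x$. By (19) and integration by parts, the integral of $p\cdot\dot x$ over any interval of length at most two is $O(\delta)$.

If the claim fails, let $\delta\to0$ and take a uniform limit of suitably translated costates. We get a Lipschitz function $p$ on $[-1,1]$ with
$$p(0)=0,\qquad \|\dot p+e\|\le\Lambda_2\|p\|,\qquad \int_{-\sigma}^{\sigma}(p\cdot v_0+r_0\|p\|)\le0\quad(0<\sigma\le1).$$
The first two relations give $p(t)=-te+O(t^2)$. The integral is then $r_0\|e\|\sigma^2+O(\sigma^3)$, a contradiction.

*Step 3: difference quotients.* Fix $\delta$ as above. For $0<h<1$, write $\Delta x=x(t+h)-x(t)$ and $\Delta p=p(t+h)-p(t)$.

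Test (18) at the midpoint of $(x(t),\dot x(t))$ and $(x(t+h),\dot x(t+h))$. When (4) is the available alternative, add $m\|\Delta x\|^2p(t)/\|p(t)\|$ to the velocity. For almost all $t$ with $t,t+h\in[\tau+1,T-\tau-1]$, this gives
$$\mathcal L_t(x(t),\dot x(t))-\mathcal L_t(x(t+h),\dot x(t+h))\ge2m'\|\Delta x\|^2,$$
with a uniform constant $m'>0$. Add the same inequality with the two times exchanged. The terms containing $u$ cancel, leaving

$$\frac d{dt}(\Delta p\cdot\Delta x)\ge4m'\|\Delta x\|^2. \tag{20}$$

Let $2\tau+4\le S\le T/2$. Let $\chi$ equal $1$ on $[S,T-S]$, vanish outside $[S/2,T-S/2]$, and be linear in between. Multiply (20) by $\chi^2$, integrate by parts and use $\|\Delta p\|\le\Lambda_1h$:
$$4m'\int\chi^2\|\Delta x\|^2\le2\Lambda_1h\int\chi|\dot\chi|\,\|\Delta x\|.$$
Since $\int\dot\chi^2=4/S$, the Cauchy–Schwarz inequality and the limit $h\to0$ give
$$\int_S^{T-S}\|\dot x\|^2\le\frac{\Lambda_1^2}{m'^2S}.$$
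The bound $\|\dot x\|\le R$ covers the remaining end intervals and all horizons shorter than $4\tau+8$. ∎
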